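# Causal filtering of multiscale data at the sharp rate $\varepsilon^{16/17}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-dimensional Langevin diffusion with a smooth, non-constant periodic potential at scale $\varepsilon$, on a fixed time interval. We ask how closely a causal filter, possibly nonlinear and randomized, can follow its path if the output must have the law of the homogenized diffusion. The optimal uniform error, in probability, is $\varepsilon^{16/17}$ up to logarithmic factors. The lower bound holds for every filter, even if the two laws only need to be close in total variation. The rate is attained by a filter that uses $\varepsilon$, the noise level and the fast potential, but not the slow drift. Its output converges in total variation, so homogenized likelihood methods apply to it unchanged. A correction that uses the slow drift makes the law exact. We also treat non-Gaussian random walks with exponential moments. If the first nonzero cumulant beyond the variance has order $m$, the best online Gaussian coupling of $n$ steps has error $n^{1/(2+(m-2)2^m)}$, in probability and up to logarithms. For the simple random walk this is $n^{1/34}$.

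**AMS subject classifications.** 60F17, 60G35, 60J60, 62M05, 62M20.

**Keywords.** Homogenization, filtered data, causal coupling, strong invariance principle, Zakai equation.

## 1 Introduction

For $\varepsilon>0$ and $t$ in a fixed interval $[0,T]$, consider the scalar stochastic differential equation (SDE)

$$dX^\varepsilon_t=-\alpha V_0'(X^\varepsilon_t)\,dt-\frac1\varepsilon V_1'\Big(\frac{X^\varepsilon_t}{\varepsilon}\Big)dt+\sqrt{2\sigma}\,dW_t,\qquad X_0^\varepsilon=0,\tag{1.1}$$

where $\alpha,\sigma>0$ and $V_1$ has period $L$. As $\varepsilon\to0$, the solution converges in law [3, 13] to that of

$$dX^0_t=-AV_0'(X^0_t)\,dt+\sqrt{2\Sigma}\,dW^0_t,\qquad X_0^0=0.\tag{1.2}$$

Here $W^0$ is a Brownian motion, $A=K\alpha$, $\Sigma=K\sigma$, and

$$K=L^2\Big(\int_0^Le^{-V_1/\sigma}dy\int_0^Le^{V_1/\sigma}dy\Big)^{-1}.$$

Given a path $Z$ of (1.2), one estimates the coefficients by

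$$\widehat A(Z)=-\frac{\int_0^TV_0'(Z_t)\,dZ_t}{\int_0^TV_0'(Z_t)^2\,dt},\qquad \widehat\Sigma(Z)=\frac{\langle Z\rangle_T}{2T},\tag{1.3}$$

or by the posterior built from the same likelihood. Applied to $X^\varepsilon$, these procedures return the wrong coefficients [13].

The notes [6] propose to pass $X^\varepsilon$ through a causal filter and treat the output as a path of (1.2). Their moving average cannot serve this purpose. Its paths have finite variation, so $\widehat\Sigma=0$ and the numerator of $\widehat A$ reduces to $V_0(Z_T)-V_0(Z_0)$. Theorems 3.1 and 3.6 of [6] therefore fail as stated, and we use neither. The later works [1, 7] obtain consistency by changing the estimators, which then retain the unfiltered differential $dX^\varepsilon$.

We return to the original proposal. Can a causal filter turn multiscale data into homogenized data, and how much must it distort them? Theorem 2.1 shows that it can, and that the least distortion is $\varepsilon^{16/17}$ up to logarithms.

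This is a strong invariance principle with a causality constraint. For a random walk of $n=\varepsilon^{-2}$ steps, an error $n^\beta$ corresponds to $\varepsilon^{1-2\beta}$ after rescaling. Skorokhod embedding gives $\beta=1/4$ [15], which matches the exponent $1/2$ in [6, Lemma 3.5]. The block quantile method of Csörgő and Révész [4] becomes causal after a delay of one block. Under a smoothness condition it gives essentially $\beta=1/6$ when the third moment vanishes, that is, $\varepsilon^{2/3}$. The Komlós–Major–Tusnády coupling [9], extended to Markov chains in [12], has logarithmic error but looks into the future.

Causal couplings were formalized in [11]. Rates for approximately adapted couplings appear in [2], and recent total variation couplings of diffusions and Markov chains in [10]. To our knowledge, neither the optimal causal rate nor a polynomial lower bound for it was known, even for the simple random walk.

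Our construction prescribes the conditional law of the data given the output, as in the intertwinings of Rogers and Pitman [14]. Steering a conditional law by choosing what to observe is also the idea behind stochastic localization [5]. The exponent comes from a cascade among the conditional moments of the error, which drives both the lower bound and the construction.

## 2 Convergence analysis

**Assumption 1.** The potential $V_1$ is smooth, periodic and not constant. The potential $V_0$ is of class $\mathcal C^3$, with $V_0''$ bounded.

A *causal filter* is a continuous process $Z$ adapted to a filtration $(\mathcal F_t)$ in which $W$ is a Brownian motion. We write $\|\cdot\|_\infty$ for the uniform norm on $[0,T]$, $d_{\rm TV}$ for the total variation distance between laws on path space, and $\mathbb W$ for Wiener measure.

*Example 1.* Any continuous process computed from the past of $X^\varepsilon$ and from independent noise is a causal filter. This covers the kernel filters of [6], subsampling with delayed interpolation, and filters that estimate their parameters as the data arrive.

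**Theorem 2.1.** *Under Assumption 1, and for fixed $T$, the following hold.*

*(i) For every $p>0$ there is $c>0$ such that, for all small $\varepsilon$, every causal filter satisfies*

$$\mathbb P\big(\|Z-X^\varepsilon\|_\infty\le c\,\varepsilon^{16/17}\big)\le d_{\rm TV}(Z,X^0)+p.$$

*(ii) There are causal filters $Z^\varepsilon$, built from $\varepsilon,\sigma,V_1,T$ but not from $\alpha$ or $V_0$, such that*

$$d_{\rm TV}(Z^\varepsilon,X^0)\to0,\qquad \mathbb P\big(\|Z^\varepsilon-X^\varepsilon\|_\infty>\varepsilon^{16/17}|\log\varepsilon|^3\big)\to0 .$$

*(iii) If the filter may also use $\alpha$ and $V_0$, then (ii) holds with $Z^\varepsilon$ having exactly the law of $X^0$.*

By (ii), every statistic of $Z^\varepsilon$ converges in total variation to the same statistic of $X^0$. This includes (1.3) and the posterior for $A$. Tests and confidence sets for (1.2) keep their level asymptotically.

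*Remark 1.* Some knowledge of the fast potential is unavoidable in (ii). By Girsanov's theorem, replacing $V_1$ by $(1+\varepsilon^2)V_1$ changes the law of the data by $O(\varepsilon)$ in total variation. It also changes $K$, so the two homogenized laws are mutually singular. No single filter can serve both models.

Rescaling $\varepsilon$ and time, we assume from now on that $L=1$ and $2\Sigma=1$. Set

$$b=-\alpha V_0',\qquad \bar b=Kb,\qquad \rho=e^{-V_1/\sigma}\Big/\int_0^1e^{-V_1/\sigma}dy .$$

Let $\Phi$ be the periodic function with $1+\Phi'=K/\rho$ and $\int\rho\Phi=0$. The process $X^\varepsilon+\varepsilon\Phi(X^\varepsilon/\varepsilon)$ has drift $\bar b/\rho$ and bounded diffusion coefficient. Gronwall's lemma then bounds $\mathbb E\|X^\varepsilon\|^2_\infty$ uniformly in $\varepsilon$. Constants $C,c$ below do not depend on $\varepsilon$ or on the filter.

**Lemma 2.2.** *For $\kappa$ in a complex neighbourhood of $0$ there are analytic maps $\omega(\kappa)$ and $\varphi(\cdot,\kappa)\in\mathcal C^2(\mathbb R/\mathbb Z)$, real for real $\kappa$, such that*

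$$\sigma\rho^{-1}(\partial_y+\kappa)\rho(\partial_y+\kappa)\varphi=\omega\varphi,\qquad \int_0^1\rho\varphi\,dy=1,\qquad\varphi=1+\kappa\Phi+O(\kappa^2).\tag{2.1}$$

*The function $\omega$ is even, and $\omega(\kappa)=\kappa^2/2+a\kappa^4+O(\kappa^6)$ with $a>0$.*

*Proof.* At $\kappa=0$ the eigenvalue $0$ is simple and isolated, so analytic perturbation theory [8, Chapter VII] gives $\omega$ and $\varphi$.

The function $u=e^{\kappa y}\varphi$ solves $(\rho u')'=\sigma^{-1}\omega\rho u$. The monodromy matrix of this equation has determinant one and eigenvalue $e^\kappa$, so its trace is $2\cosh\kappa$. Expanding the trace in iterated integrals and using $2\sigma K=1$ gives

$$2\cosh\kappa=2+2\omega+P\omega^2+O(\omega^3).$$

Here $P$ is the probability that two points drawn from $\mu=\rho\,dy$ and two drawn from $\nu=K\rho^{-1}dy$, all independent, alternate around the circle. Hence $\omega$ is even and has the stated expansion, with $a=(1/3-P)/8$. The first-order term of the eigenvalue equation then identifies $\partial_\kappa\varphi(\cdot,0)=\Phi$.

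Let $F$ be the distribution function of $\nu$. We have $P=2\,\mathbb E[R(1-R)]$, where $R=|F(y)-F(y')|$ and $y,y'$ are independent with law $\mu$. The Fourier series of $R(1-R)$ yields

$$\frac13-P=\sum_{k\ge1}\frac{2}{\pi^2k^2}\Big|\int e^{2\pi ikF}d\mu\Big|^2 .$$

The sum vanishes only if $\mu=\nu$, that is, if $V_1$ is constant. ∎

We often measure space in units of a resolution $r\ge\varepsilon$ and time in units of $r^2$. For $b=0$ this turns (1.1) into the same equation with $\varepsilon$ replaced by $\eta=\varepsilon/r$. In these units the relevant exponent is

$$\psi(s)=\eta^{-2}\omega(\eta s)=s^2/2+a\eta^2s^4+O(\eta^4s^6).\tag{2.2}$$

## 3 Filters for continuous data

### 3.1 Lower bound

Theorem 2.1(i) rests on the next lemma. A bounded process can sustain fluctuations of size $v$ per step only with a restoring drift of size $v^2$. Under causality, the drift of each conditional moment of the error is controlled by the fluctuations of the lower moments.

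**Lemma 3.1.** *Let $m\ge3$, $M\ge1$ and $a\in\mathbb R$. Let $x_k,z_k$ be real processes and $I_0\ge\dots\ge I_n$ indicators, all adapted to $(\mathcal F_k)_{k\le n}$. Let $\varphi_k(s)$ be adapted polynomials with $\varphi_k(0)=1$ and coefficients bounded by $M$. Reading identities in $s$ as formal series modulo $s^{m+1}$, suppose that*

*(a) $\mathbb E[e^{s(x_{k+1}-x_k)}\varphi_{k+1}(s)\mid\mathcal F_k]=e^{s^2/2+as^m}\varphi_k(s)$ and $\mathbb E|x_{k+1}-x_k|^{2m}\le M$;*

*(b) $|x_k-z_k|\le1$ whenever $I_k=1$;*

*(c) the measure $\mathbb P(I_k=1,(z_0,\dots,z_k)\in\cdot)$ is at most $M$ times the law of Brownian motion at times $0,\dots,k$.*

*Then $|a|\,\mathbb P(I_n=1)\le C(m,M)\,n^{-2^{-m}}$.*

*Proof.* Let $\mathbf E$ denote expectation for the canonical Gaussian walk, with filtration $\mathcal G_k$ and increments $\xi_k$. By (c), there are $\mathcal G_k$-measurable series $G_k(s)=\sum_{j\le m}g_{k,j}s^j$ such that

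$$\mathbf E[G_k(s)f]=\mathbb E\big[I_ke^{s(x_k-z_k)}\varphi_k(s)f(z_0,\dots,z_k)\big]$$

for all bounded $f$. By (b) and (c), $|g_{k,j}|\le C$.

Write $I_{k+1}=I_k-(I_k-I_{k+1})$ and apply (a). This gives

$$\mathbf E\big[G_{k+1}(s)e^{s\xi_{k+1}-s^2/2}\mid\mathcal G_k\big]=(1+as^m)G_k(s)-R_k(s),\tag{3.1}$$

where

$$\mathbf E[R_kf]=e^{-s^2/2}\,\mathbb E\big[(I_k-I_{k+1})e^{s(x_{k+1}-z_k)}\varphi_{k+1}f\big].$$

The coefficients of $R_k$ therefore satisfy $\mathbf E|R_{k,j}|\le C\,\mathbb E[(I_k-I_{k+1})(1+|x_{k+1}-x_k|^j)]$. Since $\sum_k(I_k-I_{k+1})\le1$, the Cauchy–Schwarz inequality gives

$$\sum_k\mathbf E|R_{k,0}|\le1,\qquad\sum_k\mathbf E|R_{k,j}|\le C\sqrt n.\tag{3.2}$$

Let $H_i$ be the Hermite polynomials and put $d_{k,j}=\mathbf E[g_{k+1,j}\mid\mathcal G_k]-g_{k,j}$. The coefficient of $s^j$ in (3.1) reads

$$d_{k,j}=a\,g_{k,0}\mathbf 1_{j=m}-R_{k,j}-\sum_{i=1}^j\frac1{i!}\,\mathbf E[g_{k+1,j-i}H_i(\xi_{k+1})\mid\mathcal G_k].\tag{3.3}$$

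Each $H_i(\xi_{k+1})$ is centred. Hence the $i$-th term of the sum is at most $\operatorname{Var}(g_{k+1,j-i}\mid\mathcal G_k)^{1/2}$ in absolute value.

Set $v_j^2=n^{-1}\sum_k\mathbf E\operatorname{Var}(g_{k+1,j}\mid\mathcal G_k)$. Telescoping $\mathbf Eg_{k,j}^2$ and using $|g_{k,j}|\le C$, we get

$$nv_j^2\le C+C\sum_k\mathbf E|d_{k,j}| .$$

Together with (3.2) and (3.3), this yields

$$v_0^2\le C/n,\qquad v_j^2\le C\big(n^{-1/2}+v_0+\dots+v_{j-1}\big)\quad(1\le j<m).$$

By induction, $v_j\le Cn^{-2^{-j-1}}$ for $j<m$.

Finally, take expectations in (3.3) with $j=m$ and sum over $k$. The left side telescopes, so

$$|a|\sum_k\mathbf Eg_{k,0}\le C\sqrt n+Cn(v_0+\dots+v_{m-1})\le Cn^{1-2^{-m}}.$$

The claim follows because $\mathbf Eg_{k,0}=\mathbb P(I_k=1)\ge\mathbb P(I_n=1)$. ∎

*Proof of Theorem 2.1(i).* Let $r=c\,\varepsilon^{16/17}$, $n=\lfloor T/r^2\rfloor$ and $t_k=kr^2$. Let $\mathcal E_t$ be the Girsanov density that removes the drift $b$, and $\widetilde{\mathbb P}$ the resulting measure. The second moment bound on $X^\varepsilon$ shows that $\sup_t|\log\mathcal E_t|$ is tight. For $M$ large, therefore, $M^{-1}\le\mathcal E\le M$ on $[0,T]$ outside an event of probability $p/3$.

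Let $D_k$ be the likelihood ratio of $(Z_{t_0},\dots,Z_{t_k})$ with respect to Brownian motion at the same times, with value $+\infty$ on the singular part. Splitting according to the first index at which $D_k>M$ gives $\mathbb W(\max_kD_k>M)\le1/M$. The law of $X^0$ is absolutely continuous with respect to $\mathbb W$ and does not depend on $\varepsilon$. After enlarging $M$, we obtain

$$\mathbb P\big(\max_kD_k(Z)>M\big)\le d_{\rm TV}(Z,X^0)+p/3 .$$

Let $I_k=1$ when, for all $i\le k$,

$$|X^\varepsilon_{t_i}-Z_{t_i}|\le r,\qquad D_i(Z)\le M,\qquad M^{-1}\le\mathcal E_{t_i}\le M .$$

We apply Lemma 3.1 under $\widetilde{\mathbb P}$ with $m=4$, $x_k=X^\varepsilon_{t_k}/r$, $z_k=Z_{t_k}/r$, and $\varphi_k$ the Taylor polynomial of $\varphi(X^\varepsilon_{t_k}/\varepsilon,\eta s)$. The identity in (a) holds with coefficient $a\eta^2$, by (2.1), (2.2) and Itô's formula. The moment bound holds because $X^\varepsilon+\varepsilon\Phi$ is a martingale with bounded diffusion coefficient. Condition (c) holds with constant $M^2$. Consequently

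$$\mathbb P(I_n=1)\le M\,\widetilde{\mathbb P}(I_n=1)\le C\eta^{-2}n^{-1/16}\le C\varepsilon^{-2}r^{17/8}=Cc^{17/8}.$$

Choosing $c$ so that the right side is at most $p/3$ concludes the proof. ∎

### 3.2 Construction of the filter

We now run the cascade in the opposite direction. The first ingredient is a profile for the error that stays positive under small perturbations of any differential order.

**Lemma 3.2.** *There is a positive probability density $\gamma$ with $\gamma(x)\le Ce^{-\sqrt{|x|/2}}$ and $|\gamma^{(k)}|\le C2^{-k}\gamma$ for all $k\ge0$.*

*Proof.* Let $\theta(z)=\prod_{j\ge1}\sin(a_jz)/(a_jz)$, with $a_j$ proportional to $j^{-3/2}$ and $\sum a_j=1/4$. The $j$-th factor is bounded by $e^{a_j|\operatorname{Im}z|}\min\{1,(a_j|z|)^{-1}\}$. Hence $|\theta(z)|^2\le C\exp(|\operatorname{Im}z|/2-2|z|^{1/2})$.

Cauchy's estimate on a circle of radius $2k$ and Stirling's formula give, for real $x$,

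$$|(\theta^2)^{(k)}(x)|\le C\,k!\,(2k)^{-k}e^{k+2\sqrt{2k}}e^{-2\sqrt{|x|}}\le Ce^{-2\sqrt{|x|}}.$$

Put $\gamma_0=\theta^2*e^{-\sqrt{|\cdot|}}$. Subadditivity of the square root gives $|\gamma_0^{(k)}(x)|\le Ce^{-\sqrt{|x|}}\le C\gamma_0(x)$, uniformly in $k$. Take $\gamma(x)$ proportional to $\gamma_0(x/2)$. ∎

Let $\mathcal H$ be the Hilbert space of real power series $F=\sum f_js^j$ with $\|F\|^2=\sum f_j^2<\infty$. Multiplication by a bounded analytic function on the unit disc has norm at most its supremum. By Lemma 3.2,

$$|F(-\partial)\gamma|\le C_1\|F\|\,\gamma\tag{3.4}$$

for some $C_1\ge1$. We fix $c_0=1/(4C_1)$.

Now let $m\ge3$, let $n$ be large, and put $\ell=\log^2n$. Suppose that $\delta>0$ and an analytic function $\psi$ with real coefficients satisfy

$$|\psi(s)-s^2/2|\le M\delta|s|^m\quad(|s|\le1),\qquad(\ell\delta)^{2^{m-1}}\le Mn^{-1/2}.\tag{3.5}$$

Define the restoring rates

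$$\lambda_j=\ell\delta^2\ \ (j\ge m-1),\qquad\lambda_j=\ell\lambda_{j+1}^2\ \ (1\le j\le m-2),\qquad\lambda_0=0 .$$

For $G=\sum g_js^j$, set

$$\Lambda G=\sum_j\lambda_jg_js^j,\qquad N(G)=s^{-1}\big((\psi-s^2/2)G+\Lambda G\big).$$

Both are bounded linear operators on $\mathcal H$. Given a Brownian motion $Z$, let $G$ solve

$$dG_t=-\Lambda G_t\,dt+N(G_t)\,dZ_t,\qquad G_0=1,\tag{3.6}$$

and let $\tau=n\wedge\inf\{t:\|G_t-1\|\ge c_0\}$.

**Lemma 3.3.** *Under (3.5),*

$$\mathbb W(\tau<n)+\mathbb E_{\mathbb W}(g_0(\tau)-1)^2\le C\ell^{-2}.$$

*Moreover, $Q_t=G_t(-\partial)\gamma(\cdot-Z_t)$ satisfies*

$$dQ_t=\psi(-\partial)Q_t\,dt+J_t\,dZ_t,\qquad J_t=\big(sG_t+N(G_t)\big)(-\partial)\gamma(\cdot-Z_t).\tag{3.7}$$

*For $t\le\tau$, we have $|Q_t/\gamma(\cdot-Z_t)-1|\le1/4$ and $|Q_t^{(k)}|+|J_t^{(k)}|\le C\gamma(\cdot-Z_t)$ for all $k$.*

*Proof.* Differentiation in $Z_t$ corresponds to multiplication by $s$. By Itô's formula, the drift of $Q_t$ has symbol $-\Lambda G+\frac12s^2G+sN(G)=\psi G$. This proves (3.7), and the pointwise bounds follow from (3.4).

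For $j\le m-2$, the $j$-th coefficient of $N(G)$ is $\lambda_{j+1}g_{j+1}$. In particular, $g_0$ is a martingale whose noise before $\tau$ is at most

$$\lambda_1=\ell^{-1}(\ell\delta)^{2^{m-1}}\le M\ell^{-1}n^{-1/2}.$$

This bounds the variance of $g_0(\tau)$.

Let $Y$ be one of $g_1,\dots,g_{m-2}$, or the whole tail $(g_j)_{j\ge m-1}$. Then $dY=-\lambda Y\,dt+\nu\,dZ$ with $\lambda\le1$, and $\|\nu\|^2\le C_2\lambda/\ell$ before $\tau$. For the tail, this follows from $\|\nu\|\le C\delta$.

Put $y=\ell\|Y\|^2/(2C_2)$. By Itô's formula, the drift of $e^y$ is at most $\lambda e^y(1/2-y)\le1$. Hence $\mathbb E e^{y_\tau}\le1+n$, and

$$\mathbb W(\|Y_\tau\|\ge c_0/m)\le(1+n)e^{-c\ell}.$$

If $\tau<n$, then either one of these $m-1$ events occurs or $|g_0(\tau)-1|\ge c_0/m$. Chebyshev's inequality handles the last event. ∎

We also need uniqueness for the Zakai equation [16], in the following form.

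**Lemma 3.4.** *Let $X$ be a diffusion with bounded drift, noise $\sqrt{2\sigma}\,dW$, generator $\mathcal L$ and bounded initial density $p_0$. Let $Z$ be an independent Brownian motion. Let $h,u,v$ be bounded random functions of $(t,x)$, progressive with respect to $Z$. Evaluating them along $X$, set*

$$\mathcal D_t=f_0(X_0)\exp\Big(\int_0^th\,dZ+\int_0^t\frac{u\,dW}{\sqrt{2\sigma}}+\int_0^t\Big(v-\frac{h^2}2-\frac{u^2}{4\sigma}\Big)dt'\Big),$$

*with $f_0$ bounded. Suppose that $q$ is $Z$-adapted, has $\mathbb E\|q_t\|_{L^2}^2$ locally bounded, and solves*

$$dq=\big(\mathcal L^*q-\partial_x(uq)+vq\big)dt+hq\,dZ,\qquad q_0=f_0p_0 .$$

*Then $\mathbb E[f(X_t)\mathcal D_t\mid Z]=\int fq_t\,dx$ for bounded $f$.*

*Proof.* By Itô's formula and conditioning, the left side defines a weak solution $\hat q$ of the same equation. If $p_t$ is the density of $X_t$, Jensen's inequality gives $\mathbb E\|\hat q_t\|^2_{L^2}\le\|p_t\|_\infty\mathbb E\mathcal D_t^2$, which is locally bounded. Write the equation for $q-\hat q$ in mild form with the heat semigroup. Since $\|e^{\sigma t\partial^2}\partial\|_{L^2\to L^2}\le Ct^{-1/2}$, the singular Gronwall lemma gives $q=\hat q$. ∎

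**Definition of the filter.** Take

$$r=(\varepsilon|\log\varepsilon|)^{16/17},\qquad\eta=\varepsilon/r,\qquad n=T/r^2,$$

and pass to the rescaled units, in which we write $X$ for the data. Then (3.5) holds for the function (2.2), with $m=4$ and $\delta=\eta^2$.

For a periodic symbol $\chi(y,\kappa)=\sum\chi_k(y)\kappa^k$, analytic near $\kappa=0$, define

$$\chi[Q](x)=\sum_k\eta^k\chi_k(x/\eta)Q^{(k)}(x),\qquad\text{so that}\qquad\partial_x\chi[Q]=\eta^{-1}\big((\partial_y+\kappa)\chi\big)[Q].\tag{3.8}$$

For small $\eta$, the series converge absolutely for the functions of Lemma 3.3. For $t\le\tau$, set

$$q_t=\rho(\cdot/\eta)\,\varphi[Q_t],\qquad h_t=\varphi[J_t]/\varphi[Q_t].$$

Since $\varphi=1+O(\kappa)$, we have $c\le q_t/\gamma(\cdot-Z_t)\le C$ and $|h_t|\le C$.

If $\chi$ is periodic with mean zero, repeated integration by parts shows that $\int\chi(x/\eta)Q_t^{(k)}dx=0$, because each step gains a factor of order $\eta$. The normalization in (2.1) therefore gives $\int q_t\,dx=g_0(t)$. In particular, $q_0$ is a probability density.

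Let $\mathcal L_0$ be the generator of the data when $b=0$. By (2.1) and (3.8), $\mathcal L_0^*(\rho\varphi[Q])=\rho\varphi[\psi(\partial)Q]$. Since $\psi$ is even, (3.7) becomes the exact identity

$$dq_t=\mathcal L_0^*q_t\,dt+h_tq_t\,dZ_t .\tag{3.9}$$

After $\tau$ we set $h=0$ and continue $q$ by (3.9).

The filter acts in two steps.

1. Start an independent diffusion $X'$ with generator $\mathcal L_0$ from the density $q_0$. At the first time $\zeta$ at which $X'-X\in\eta\mathbb Z$, switch to copying the increments of $X$. Then $\sup_t|X_t'-X_t|\le|X'_0|+\eta$.
2. With a further independent Brownian motion $B$, solve
$$dZ_t=h_t(X'_t)\,dt+dB_t,\qquad Z_0=0,\tag{3.10}$$
jointly with (3.6).

Up to time $\tau$ the coefficients are Lipschitz in $(Z,G)$, so there is a unique strong solution. The filter is causal and does not involve $b$.

**Lemma 3.5.** *If $b=0$, then $d_{\rm TV}(Z,\mathbb W)\le C/\ell$, and $\sup_{t\le n}|X_t-Z_t|\le C\log^2n$ with probability tending to one. The same bound holds for $X'-Z$.*

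*Proof.* By periodicity, $X'$ is an $\mathcal L_0$-diffusion with initial density $q_0$, independent of $B$. By Girsanov's theorem, the law of $(X',Z)$ has density $\exp(\int h\,dZ-\frac12\int h^2dt)$ with respect to the law under which $Z$ is a Brownian motion independent of $X'$.

Lemma 3.4 and (3.9) show that $Z$ has density $g_0(\tau)\le2$ with respect to $\mathbb W$. Lemma 3.3 then gives the first claim, and also $\mathbb P(\tau<n)\to0$.

Lemma 3.4 gives in addition

$$\mathbb P(t\le\tau,\ |X'_t-Z_t|>R)\le C\int_{|x|>R}\gamma\,dx\le Ce^{-\sqrt R/2}.\tag{3.11}$$

Take $R=C\log^2n$ with $C$ large, and sum over integer $t\le n$. On unit intervals, the oscillations of $Z$ and $X'$ have uniform Gaussian tails, because $h$ is bounded and $X'+\eta\Phi(X'/\eta)$ is a martingale with bounded diffusion coefficient. Finally, $|X_0'|$ is tight. ∎

### 3.3 The slow drift

It remains to show that this filter, designed for $b=0$, produces the homogenized drift when the data have drift $b$.

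*Proof of Theorem 2.1(ii).* We return to the original units. The laws of $\|X^\varepsilon\|_\infty$ and $\|X^0\|_\infty$ are tight, and the filter does not depend on $b$. By localization, we may therefore assume that $b$ is of class $\mathcal C^2$ with compact support.

*Step 1: tracking.* The Girsanov density that adds the drift $b$ has bounded second moment. Hence the tracking estimate of Lemma 3.5 remains valid. Since $r\log^2n=o(\varepsilon^{16/17}|\log\varepsilon|^3)$, this proves the second claim in (ii).

The process $X'$ now has slow drift $b(X^\varepsilon_t)\mathbf 1_{t\ge\zeta}$. Let $\widetilde X$ solve the SDE (1.1) with initial density $q_0$. The relative entropy of $X'$ with respect to $\widetilde X$ is at most

$$C\big(\mathbb E\zeta+\mathbb E\|X'-X^\varepsilon\|_\infty^2\big)\le C(\varepsilon^2+r^2).$$

Here $\zeta/\varepsilon^2$ is the exit time from a unit interval of a process with bounded drift and constant noise, so its mean is bounded. We may thus replace $X'$ by $\widetilde X$ in (3.10) when computing the limit in total variation. As before, $\|\widetilde X-Z\|_\infty\to0$ in probability.

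*Step 2: an approximate conditional density.* Evaluate periodic functions at $x/\varepsilon$. Write $q=\rho f$ with $f=\varphi[Q]$, and $\gamma_t(x)=r^{-1}\gamma((x-Z_t)/r)$. Define

$$w(x)=\int_0^x\bar b\,(2-K/\rho)\,dx',\qquad\bar w(x)=\int_0^x\bar b\,dx',\qquad U=\tfrac12(\bar b'+\bar b^2).$$

The functions $w$ and $w'$ are uniformly bounded, and $w=\bar w+O(\varepsilon)$ because $K/\rho$ has mean one.

Let $\tilde q=e^wq$, and let $\mathcal L$ be the generator of (1.1). Since $\sigma w'-b=-\bar b/(2\rho)$, direct differentiation gives

$$\mathcal L^*\tilde q=e^w\Big(\mathcal L_0^*q+b(\rho-K)f'-\tfrac12(\bar b'+\bar bw')f\Big).\tag{3.12}$$

For $t\le\tau$, write $F_1\equiv F_2$ if $F_1-F_2=\partial_xj_1+j_2$ with $|j_1|+|j_2|\le C\eta\gamma_t$. This relation is preserved under multiplication by a bounded function with bounded derivative.

Let $\chi$ be a smooth periodic function with mean $\bar\chi$. We have $|f-Q|+\varepsilon|Q'|\le C\eta\gamma_t$. Taking a periodic primitive of $\chi-\bar\chi$ therefore gives

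$$\chi f\equiv\bar\chi\,Q\equiv\bar\chi\,q .$$

Hence $\frac12(\bar b'+\bar bw')f\equiv Uq$.

For the middle term in (3.12), consider the symbol $\chi=(\rho-K)(\partial_y+\kappa)\varphi$. It is $O(\kappa)$. Its mean is $O(\kappa^2)$, because $\int_0^1(\rho-K)K\rho^{-1}dy=0$. Treating the mean and the mean-free part separately, we solve $(\partial_y+\kappa)\Theta=\chi$ with $\Theta$ periodic, analytic and $O(\kappa)$. By (3.8),

$$(\rho-K)f'=\partial_x\Theta[Q],\qquad|\Theta[Q]|\le C\eta\gamma_t ,$$

and so $(\rho-K)f'\equiv0$.

Combining these facts with (3.9) and (3.12), we find for $t\le\tau$

$$d\tilde q=\big(\mathcal L^*\tilde q-\partial_x(u\tilde q)+(U+v)\tilde q\big)dt+h\tilde q\,dZ,\qquad|u|+|v|\le C\eta .\tag{3.13}$$

*Step 3: the law of the output.* Apply Lemma 3.4 to (3.13), with $h$, $u$ and $U+v$ set to zero after $\tau$. For any measurable functional $F$ with $|F|\le1$, we get

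$$\mathbb E_{\mathbb W}\Big[F(Z)\,e^{-\int_0^\tau U(Z_t)dt}\int\tilde q_\tau\,dx\Big]=\mathbb E\Big[F(Z)\,\Gamma\,e^{w(\widetilde X_0)+\int_0^\tau(U(\widetilde X_t)-U(Z_t))dt}\Big].\tag{3.14}$$

On the right, $Z$ is the filter output, and $\Gamma$ is the factor of $\mathcal D_\tau$ that involves the small terms $u$ and $v$ of (3.13). Thus $\mathbb E|\Gamma-1|\le C\eta$. The last exponential is bounded and tends to one in probability by Step 1. The right side of (3.14) is therefore $\mathbb EF(Z)+o(1)$, uniformly in $F$.

On the left, $\int\tilde q_\tau\,dx=g_0(\tau)e^{\bar w(Z_\tau)}+O(r)$. By Lemma 3.3, the weight multiplying $F$ converges in $L^1(\mathbb W)$ to

$$\exp\Big(\bar w(Z_T)-\int_0^TU(Z_t)\,dt\Big)=\exp\Big(\int_0^T\bar b(Z_t)\,dZ_t-\frac12\int_0^T\bar b(Z_t)^2dt\Big).$$

This is the density of $X^0$ with respect to $\mathbb W$. Hence $d_{\rm TV}(Z,X^0)\to0$. ∎

The last lemma shows that a small total variation error can be removed causally.

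**Lemma 3.6.** *Let $\mathbb P^0$ be the law of $X^0$. Let $Z$ be a causal filter whose law is absolutely continuous with respect to $\mathbb P^0$, at total variation distance $d>0$ from it. There is a causal filter $Z^*$ with law $\mathbb P^0$ such that $\mathbb P(Z^*\ne Z)\le5\sqrt d$.*

*Proof.* Let $D_t$ be the density process of the law of $Z$, which is a continuous $\mathbb P^0$-martingale. Put $\theta=\sqrt d$, and let $\zeta$ be the first time at which $D_t=1+\theta$, capped at $T$.

Toss an independent coin at time zero. With probability $1/(1+\theta)$, follow $Z$ until $\zeta$ and then solve (1.2) with independent noise. This path has law $D_\zeta\mathbb P^0$. Otherwise, output an independent sample from the probability measure $\theta^{-1}(1+\theta-D_\zeta)\mathbb P^0$. The mixture is $\mathbb P^0$.

By Doob's inequality, $\mathbb P^0(\zeta<T)\le2d/\theta$. Hence $\mathbb P(Z^*\ne Z)\le\theta+(1+\theta)2d/\theta\le5\sqrt d$. ∎

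*Proof of Theorem 2.1(iii).* For fixed $\varepsilon$ the drift in (3.10) is bounded. The law of the output is thus absolutely continuous with respect to $\mathbb W$, which is equivalent to $\mathbb P^0$. Apply Lemma 3.6 to the filter of (ii). ∎

## 4 Filters for discrete data

Lemmas 3.1 and 3.3 hold for every $m$, and they also settle the corresponding problem for random walks.

Let $S_k=\xi_1+\dots+\xi_k$, where the $\xi_i$ are independent and identically distributed, with mean zero and variance one. An *online coupling* is a standard Gaussian walk $(Z_k)_{k\le n}$ such that $S$ and $Z$ are adapted to a filtration in which $\xi_{k+1}$ is independent of $\mathcal F_k$. The coupling may depend on $n$.

**Theorem 4.1.** *Suppose that $\xi_1$ is not Gaussian and that $\mathbb Ee^{c|\xi_1|}<\infty$ for some $c>0$. Let $m\ge3$ be the smallest order for which the cumulant $\kappa_m$ is nonzero, and set*

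$$\beta=\frac1{2+(m-2)2^m}.$$

*(i) For every $p>0$ there is $c>0$ such that, for all large $n$, every online coupling satisfies*
$$\mathbb P\big(\max_{k\le n}|S_k-Z_k|\le cn^\beta\big)\le p .$$

*(ii) There are a constant $C$ and online couplings such that*
$$\mathbb P\big(\max_{k\le n}|S_k-Z_k|>Cn^\beta\log^4n\big)\to0 .$$

*Proof.* (i) Let $r^2=\lceil c^2n^{2\beta}\rceil$. Apply Lemma 3.1 to $x_k=S_{kr^2}/r$ and $z_k=Z_{kr^2}/r$, over $\lfloor n/r^2\rfloor$ steps. Take $\varphi_k=1$ and $a=\kappa_mr^{2-m}/m!$, and let $I_k=1$ when $|x_i-z_i|\le1$ for all $i\le k$. The probability in (i) is at most

$$Cr^{m-2}(r^2/n)^{2^{-m}}=C\big(r^{1/\beta}/n\big)^{2^{-m}},$$

which is below $p$ for small $c$ and large $n$.

(ii) Take $r=n^\beta\log^2n$, $\delta=r^{2-m}$ and $\psi(s)=r^2\log\mathbb Ee^{s\xi_1/r}$. Then (3.5) holds with horizon $n/r^2$.

Let $X'_t=X'_0+S_{\lfloor r^2t\rfloor}/r$, where $X_0'$ is independent with density $\gamma$. Let $\{t\}=t-r^{-2}\lfloor r^2t\rfloor$ be the time since the last step. With $Q$ and $J$ from Lemma 3.3, put, for $t\le\tau$,

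$$q_t=e^{-\{t\}\psi(-\partial)}Q_t,\qquad h_t=q_t^{-1}e^{-\{t\}\psi(-\partial)}J_t ,$$

and set $h=0$ afterwards. By (3.4), $q_t$ is comparable to $\gamma(\cdot-Z_t)$ and $h$ is bounded. Moreover $\int q_t\,dx=g_0(t)$.

Between steps, (3.7) gives $dq=hq\,dZ$. At a step,

$$q_t=e^{r^{-2}\psi(-\partial)}q_{t-}=\int q_{t-}(\cdot-y/r)\,\mathbb P(\xi_1\in dy),$$

where the Taylor series converges by Lemma 3.2 and the exponential moment. These are the Bayes update and the prediction step for the signal $X'$. By induction over the steps, $q_t$ is its unnormalized conditional density.

Define $Z$ by (3.10) and (3.6). As in Lemma 3.5, $d_{\rm TV}(Z,\mathbb W)\to0$, the time $\tau$ reaches the horizon with probability tending to one, and (3.11) holds. A union bound over the $n$ steps gives

$$\max_{k\le n}|S_k-rZ_{k/r^2}|\le Cr\log^2n$$

with probability tending to one. Lemma 3.6, with $\mathbb W$ in place of $\mathbb P^0$, makes the law exactly Gaussian. ∎

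*Remark 2.* The exponent is $1/10$ for steps with nonzero skewness and $1/34$ for the simple random walk. The latter corresponds to $\varepsilon^{16/17}$. By Lemma 2.2, every non-constant periodic potential belongs to this class.

*Remark 3.* Both theorems concern errors in probability, in dimension one. We have not determined the optimal power of the logarithm, nor proved matching upper bounds for moments of the error.
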